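# ON SEQUENTIAL TESTING BETWEEN CAPACITIES: A HUBER–STRASSEN THEORY FOR RANDOM DISTORTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In sequential random distortion testing (SeqRDT), a hypothesis constrains the whole path of a random signal without specifying its law. Such hypotheses have no likelihood and do not factor over time. Once the signal may also depend on the noise, they are 2-alternating capacities on path space. We develop sequential testing between arbitrary such capacities. First, the fixed-sample minimax likelihood ratios of Huber and Strassen satisfy Ville's inequality, although the least favorable pair changes with the sample size and optional stopping fails. Wald's thresholds are therefore valid without correction. Second, the Huber–Strassen theorem itself extends to sequential tests. Under a compactness assumption, and for any discounting or random deadline, one statistic and one least favorable pair give an exactly minimax test for every prior. Third, for distortions in Gaussian noise of any dimension, we obtain an explicit test. For comparable error levels, it minimizes both worst-case expected sample sizes up to an additive constant.

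***Index Terms***— Sequential tests, random distortion testing, Choquet capacities, least favorable distributions, Ville's inequality

## 1. INTRODUCTION

For two simple hypotheses, sequential testing rests on two facts. The likelihood ratio is a martingale under the null hypothesis, so the probability that it ever exceeds $t$ is at most $1/t$ [1]. This fixes the thresholds of Wald's Sequential Probability Ratio Test (SPRT) [2]. Moreover, optimal tests can be identified, and the SPRT is one when the samples are independent and identically distributed (iid) [3]. Both facts require a model for the law of the observations.

Random distortion testing [4] was designed for signals that have no such model. Khanduri, Pastor, Sharma and Varshney [5] test whether the empirical means of a non-stationary signal, observed in Gaussian noise, stay close to a nominal value. Their procedure, SeqRDT, applies fixed-sample thresholds at every step after a buffer of $M$ samples. It stops almost surely, and its error probabilities vanish as $M\to\infty$. Bounds for choosing $M$ followed in [6]. Two questions remain. When can optimal fixed-sample tests be repeated at every step without losing control of the errors? And what is an optimal sequential test when only a constraint on the signal path is known?

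For a fixed sample size, Huber and Strassen [7] proved that testing between two 2-alternating capacities reduces to one pair of simple hypotheses, the same at every level. Robust sequential theory has mainly attached the uncertainty to each sample separately [8–10]. Fauß, Zoubir and Poor [11] give sufficient conditions for exact minimaxity when the transition laws of a Markov process are uncertain. They point out that the least favorable laws then depend on the testing policy, unlike those of [7]. In these models the admissible laws at different times can be combined freely, which a constraint on the signal path does not allow. For general hypotheses, errors are controlled by e-processes [12] or by dividing the error budget among stages [13]. Statistics optimized for each horizon need not remain valid under optional stopping [14].

In [5], independence is required only between the signal and noise samples having the same index. We drop this last restriction, which turns the hypotheses into capacities, and answer both questions for general capacities on path space. Theorem 3.4 extends Ville's inequality and the convergence theorem for likelihood ratios. Theorem 4.2 is a sequential Huber–Strassen theorem. Neither assumes stationarity, a Markov property, additivity or Gaussian noise. Theorem 5.2 determines the minimax expected sample size of the Gaussian problem up to $O(1)$. To our knowledge these results are new.

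Several ingredients are known. Almost sure constraints generate capacities [15], a fact used for adversarial classification in [16]. Taking unions and intersections of minimizers of a submodular function is standard [7, 17]. Random deadlines and time-dependent rewards appear in [18, 19]. Ville's inequality for another class of non-martingales is proved in [20]. Proofs are postponed to Section 7.

## 2. NOTATIONS

The observation $Y=(Y_n)_{n\ge1}$ lies in $\mathbb Y=E^{\mathbb N}$, where $E$ is Polish. The Borel $\sigma$-field is $\mathcal B_\infty$, and $\mathcal B_n$ is generated by the first $n$ coordinates. The set $[A]_n$ consists of the paths that share their first $n$ coordinates with some path of $A$, and $[A]_\infty=A$. If $A$ is Borel, then $[A]_n$ is analytic, hence universally measurable. Probability measures are extended to such sets. We write $\langle U\rangle_n=\frac1n\sum_{k\le n}U_k$.

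A set function $v$ is *2-alternating* if
$$v(A\cup B)+v(A\cap B)\le v(A)+v(B).$$
A *capacity* on a Polish space is a monotone 2-alternating function on the Borel sets, with $v(\emptyset)=0$ and total mass 1, that is continuous along increasing sequences and along decreasing sequences of closed sets. Its *core* is the set of probability measures $P\le v$. We use two results of [7, Section 2 and Theorem 4.1].

**(HS1)** The core of a capacity $v$ is weakly compact. For every bounded upper semicontinuous $g$, it contains a $P$ with $P(g>u)=v(g>u)$ for all $u$.

**(HS2)** For capacities $v_0,v_1$, there are $Q_0,Q_1$ in their respective cores and a version $\pi\in[0,\infty]$ of $dQ_1/dQ_0$ such that, for all $t>0$,
$$Q_0(\pi>t)=v_0(\pi>t),\qquad Q_1(\pi\le t)=v_1(\pi\le t).$$
The pair $(Q_0,Q_1)$ is called *least favorable*.

## 3. MATHEMATICAL FORMULATION AND ANALYSIS

For $i\in\{0,1\}$, hypothesis $\mathcal H_i$ states that the law of $Y$ belongs to a nonempty set $\mathcal P_i$. Put $v_i(A)=\sup_{P\in\mathcal P_i}P(A)$. The second assumption below implies the first.

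**Assumption 3.1** $v_0$ and $v_1$ are 2-alternating on $\mathcal B_\infty$.

**Assumption 3.2** $E$ is compact, each $v_i$ is a capacity, and $\mathcal P_i$ is its core.

Both cover hypotheses made of a known noise and a constraint on the path.

**Proposition 3.3** *Let the noise $X$ have law $\mu$ on a Polish space $\mathbb X$. Let $\Gamma_i\subset\mathbb X\times\mathbb Y$ be Borel with nonempty sections $\Gamma_i(x)$, and let $\mathcal H_i$ state that $(X,Y)\in\Gamma_i$ almost surely. Then, for Borel $A$,*
$$v_i(A)=\mu\{x:\Gamma_i(x)\cap A\ne\emptyset\},\tag{1}$$
*and Assumption 3.1 holds. If $E$ is compact and the $\Gamma_i$ are closed, Assumption 3.2 holds.*

Our main example is $Y_n=\Xi_n+X_n\in\mathbb R^d$, with $X_n$ iid $\mathcal N(0,I_d)$ and
$$\begin{aligned}\mathcal H_0&:\ |\langle\Xi\rangle_n-\xi_0|\le\tau_0\quad\text{for all }n\ge N_0\text{ (a.s.)},\\ \mathcal H_1&:\ |\langle\Xi\rangle_n-\xi_0|\ge\tau_1\quad\text{for all }n\ge N_0\text{ (a.s.)}.\end{aligned}\tag{2}$$
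Here $\tau_0\ge0$ and $\delta=\tau_1-\tau_0>0$. Without a gap, no terminating test has uniformly small errors, even for constant signals. The signal $\Xi$ may depend on $X$ in any way.

Problem (2) satisfies Assumption 3.1. It satisfies Assumption 3.2 if we record the means $\langle Y\rangle_n$ in $\mathbb R^d\cup\{\infty\}$. Adding this point changes no minimax risk below: a test can read $\infty$ as $0$ before $N_0$, and decide $\mathcal H_1$ on meeting it later.

For $t>0$ and $n\le\infty$, define
$$w_t(A)=t\,v_0(A)+v_1(A^c),\qquad r_n(t)=\inf_{A\in\mathcal B_n}w_t(A)\le\min(1,t).$$
A set $A\in\mathcal B_n$ attaining the infimum is *$(n,t)$-optimal*. It is a minimax rejection region for $n$ samples and prior odds $t$. A statistic $L_n$ is a *minimax likelihood ratio* if $\{L_n>t\}$ is $(n,t)$-optimal for every $t$. Under Assumption 3.2, (HS2) on $E^n$ and the Neyman–Pearson lemma provide one for each $n\le\infty$.

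The least favorable pairs at different horizons need not be marginals of one another. Nevertheless, their likelihood ratios behave well together.

**Theorem 3.4** *(i) Under Assumption 3.1, let $A_n$ be $(n,t)$-optimal for each $n\ge m$. Then*
$$w_t\Big(\bigcup_{n\ge m}A_n\Big)\le r_m(t),\qquad w_t\Big(\bigcap_{n\ge m}A_n\Big)\le r_m(t).\tag{3}$$
*In particular, any minimax likelihood ratios satisfy*
$$\sup_{P\in\mathcal P_0}P(\exists n:L_n>t)\le\frac1t,\qquad \sup_{P\in\mathcal P_1}P(\exists n:L_n\le t)\le t.\tag{4}$$

*(ii) Under Assumption 3.2, $r_n(t)\downarrow r_\infty(t)$. If $(Q_0,Q_1)$ is least favorable on $\mathcal B_\infty$, then $L_n\to dQ_1/dQ_0$ almost surely under $Q_0$ and $Q_1$.*

**Remark 1** Optional stopping can fail by an infinite factor. Take $E=[0,1]$. Under $\mathcal H_0$, let $Y_1$ be uniform and all later samples be zero. Let $\mathcal H_1$ allow every law carried by
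$$K=\{y:\ y_1\le2^{-n}+y_2+\dots+y_n\ \text{for all }n\ge1\}.$$
A set $A\in\mathcal B_n$ either contains $[K]_n$ or has $v_1(A^c)=1$. Hence $L_n=2^n\mathbf 1_{[K]_n}$ is a minimax likelihood ratio. Under $\mathcal H_0$ it equals $2^n\mathbf 1\{Y_1\le2^{-n}\}$, and the stopping time $\sigma=\max\{1,\lfloor\log_2(1/Y_1)\rfloor\}$ gives $\mathbb E L_\sigma=\infty$. No positive multiple of $(L_n)$ is an e-process for the data filtration.

**Remark 2** Least favorable pairs at all horizons do not by themselves imply (4). In (2), take $d=N_0=1$, $\xi_0=0$ and $\tau_0>0$, and require $\Xi$ to be independent of the whole process $X$. With $S_n=n\langle Y\rangle_n$, the constant signals $\pm\tau_0$ and $\pm\tau_1$ with fair signs have likelihood ratio
$$\Lambda_n=e^{-n(\tau_1^2-\tau_0^2)/2}\cosh(\tau_1S_n)/\cosh(\tau_0S_n).$$
It increases with $|S_n|$, which increases stochastically with $|\langle\Xi\rangle_n|$. So this pair is least favorable at every horizon.

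Now take $\langle\Xi\rangle_n=(-1)^n\tau_0$. Since $x\tanh x\ge x-1$ for $x\ge0$,
$$\log\Lambda_n\ge(-1)^n\delta n\langle X\rangle_n-n\delta^2/2-\delta/\tau_0.$$
Let $B$ be a Brownian motion and $t>1$. By Donsker's theorem,
$$\liminf_{\delta\to0}\mathbb P(\exists n:\Lambda_n>t)\ge\mathbb P\Big(\sup_u\,(|B_u|-u/2)>\log t\Big)\ge\frac2t-\frac2{t^3}.$$
Indeed, each boundary is crossed with probability $1/t$, and the other is then crossed with probability at most $t^{-2}$. Thus (4) fails for $t>\sqrt2$ and small $\delta$. Enlarging the model to a capacity produces a statistic for which it holds.

## 4. SEQUENTIAL TEST

A test $\phi=(T,D)$ consists of a stopping time $T\in\mathbb N\cup\{\infty\}$ and a decision $D\in\{0,1\}$, made when $T<\infty$. Its error probabilities are $P_{FA}=v_0(D=1)$ and $P_{MD}=v_1(D=0)$. Tests are Borel and non-randomized unless stated otherwise.

Given $\alpha,\beta\in(0,1)$, a buffer $M\ge0$ and minimax likelihood ratios, set
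$$T=\inf\{n>M:\ L_n>1/\alpha\ \text{ or }\ L_n\le\beta\},\qquad D=\mathbf 1\{L_T>1/\alpha\}.\tag{5}$$
Any nested $(n,1/\alpha)$-optimal and $(n,\beta)$-optimal sets may replace $\{L_n>1/\alpha\}\subset\{L_n>\beta\}$.

**Theorem 4.1** *Under Assumption 3.1, test (5) has the following properties.*

*(i) $P_{FA}\le\alpha\,r_{M+1}(1/\alpha)\le\alpha$ and $P_{MD}\le r_{M+1}(\beta)\le\beta$.*

*(ii) For any test $(T',D')$ with error probabilities $\alpha',\beta'$, and any $n>M$,*
$$v_1(T>n)\le v_1(T'>n)+\beta'+\alpha'/\alpha,$$
$$v_0(T>n)\le v_0(T'>n)+\alpha'+\beta'/\beta.$$

*(iii) Under Assumption 3.2, the following are equivalent:*

- *(a) every law in $\mathcal P_0$ is singular to every law in $\mathcal P_1$;*
- *(b) there are almost surely terminating tests with arbitrarily small $P_{FA}$ and $P_{MD}$;*
- *(c) for all $\alpha,\beta,M$, test (5) satisfies $v_0(T>n)+v_1(T>n)\to0$.*

Thus no buffer is needed for validity, and (5) terminates whenever the problem can be solved at all.

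We next turn to exact optimality. For a test $\phi$, let $F_{i,n}=\{T\le n,\ D=i\}^c$ be the event that $\mathcal H_i$ has not been accepted by time $n$. Put $F_{0,\infty}=\{D=1\}$. Fix probability weights $(a_{0,n})$ on $\mathbb N\cup\{\infty\}$ and $(a_{1,n})$ on $\mathbb N$. The worst-case risks are
$$R_i(\phi)=\sup_{P\in\mathcal P_i}\ \sum_n a_{i,n}P(F_{i,n}).\tag{6}$$
This is the largest probability of failing to decide correctly by a random deadline of law $(a_{i,n})$. There are three main cases.

- Geometric weights give the discounted loss $1-\theta^{T-1}\mathbf 1\{D=i\}$.
- Take $a_{0,\infty}=1$ and $a_{1,n}=1/N$ for $n\le N$. Then $R_0=P_{FA}$, and $1+NR_1$ is the worst-case mean of the detection time capped at $N+1$.
- Point masses at $N$ give the fixed-sample problem.

Given $\pi:\mathbb Y\to[0,\infty]$, let $\phi_t$ be the test that stops as soon as $Y_1,\dots,Y_n$ determine whether $\pi(Y)>t$, and decides 1 if it does exceed $t$. In the next theorem, all tests may be universally measurable.

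**Theorem 4.2** *Under Assumption 3.2, there are a Borel statistic $\pi$ and laws $P_{i,n}\in\mathcal P_i$, none depending on $t$, with the following properties. Put*
$$\rho_i(\phi)=\sum_n a_{i,n}P_{i,n}(F_{i,n}).$$

*(i) $\rho_i(\phi)\le R_i(\phi)$ for every test $\phi$, with equality for every $\phi_t$.*

*(ii) For every $t>0$, the test $\phi_t$ minimizes both $t\rho_0+\rho_1$ and $tR_0+R_1$ over all tests. In particular, $R_0(\phi)\le R_0(\phi_t)$ implies $R_1(\phi)\ge R_1(\phi_t)$.*

The $\rho_i$ are the risks under two *simple* hypotheses: draw a hidden deadline $\zeta$ from $(a_{i,n})$, then draw the data from $P_{i,\zeta}$. This pair is least favorable for all priors at once. Since $\rho_i$ is linear, randomization cannot help against signals that may depend on the deadline.

**Remark 3** Wald's loss $T+c\,\mathbf 1\{D\ne i\}$ also charges for the time spent on wrong decisions, which (6) does not. Consider tests with $T\le N\le c$. Take $a_{i,n}=1/c$ for $n<N$, and put the remaining mass at $N$. Wald's loss then lies between $1+c\sum_na_{i,n}\mathbf 1_{F_{i,n}}$ and $1+N/c$ times that quantity. Forcing $\phi_t$ to decide at $N$ does not increase $R_i$. The resulting test is therefore minimax for Wald's loss within a factor $1+N/c$.

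## 5. GAUSSIAN RESULTS AND DISCUSSION

### 5.1. Detection with convex distortions

Let the noise be white Gaussian, and let $\mathcal H_i$ state that $\Xi$ lies in a convex Borel set $\mathcal C_i$ of sequences. Suppose that the projections of $\mathcal C_0,\mathcal C_1$ on the first $n$ coordinates have a closest pair $(\theta_0^n,\theta_1^n)$. Set
$$\log L_n=(\theta_1^n-\theta_0^n)\cdot\big(Y_{1:n}-(\theta_0^n+\theta_1^n)/2\big).$$
By convexity, for each noise path, $\theta_0^n$ maximizes $L_n$ over $\mathcal C_0$ and $\theta_1^n$ minimizes it over $\mathcal C_1$. So $L_n$ is a minimax likelihood ratio; this is the classical argument of [21]. Theorem 4.1 shows that the closest pair may be recomputed after every sample and used with Wald's thresholds, with no division of the error budget.

### 5.2. An optimal form of SeqRDT

The alternative in (2) is not convex, but its optimal sets are explicit. Let $\chi$ be the norm of an $\mathcal N(0,I_d)$ vector. Denote its density by $f$, its tail by $G(z)=\mathbb P(\chi>z)$, and its mean by $\kappa_d$. Choose
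$$z_n(t)\in\operatorname*{arg\,min}_{z\in[-\infty,\infty]}\big\{tG(z)+G(\delta\sqrt n-z)\big\},\tag{7}$$
and put $Z_n=\sqrt n\,(|\langle Y\rangle_n-\xi_0|-\tau_0)$.

**Proposition 5.1** *For $n\ge N_0$, the set $\{Z_n>z_n(t)\}$ is $(n,t)$-optimal for (2), and $z_n(t)$ is nondecreasing in $t$. Moreover, $z_n(t)=+\infty$ if $\log t>\delta^2n/2$, and $z_n(t)=-\infty$ if $\log t<-\delta^2n/2$.*

Test (5) with $M=N_0-1$ therefore has the form of SeqRDT. It decides 1 when $|\langle Y\rangle_n-\xi_0|>\lambda_H(n)$ and 0 when $|\langle Y\rangle_n-\xi_0|\le\lambda_L(n)$, where
$$\lambda_H(n)=\tau_0+\frac{z_n(1/\alpha)}{\sqrt n},\qquad\lambda_L(n)=\tau_0+\frac{z_n(\beta)}{\sqrt n}.\tag{8}$$
For small error levels these thresholds are initially infinite. The buffer, a tuning parameter in [5, 6], thus comes out of the optimization.

For $\gamma\in(0,1)$ and $\ell=\log(1/\gamma)$, define
$$\psi(\gamma)=\frac{2\ell+2\kappa_d\sqrt{2\ell}+(d-1)\log\ell}{\delta^2}.$$

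**Theorem 5.2** *Test (8) has $P_{FA}\le\alpha$ and $P_{MD}\le\beta$. There are $C,\gamma_0>0$, depending only on $d,\delta,N_0$, such that the following hold for $\alpha,\beta\le\gamma_0$.*

*(i) $\sup_{\mathcal H_1}\mathbb E T\le\psi(\alpha)+C$ and $\sup_{\mathcal H_0}\mathbb E T\le\psi(\beta)+C$.*

*(ii) Suppose that $\beta\log(1/\alpha)\le1$ and $\alpha\log(1/\beta)\le1$. Every possibly randomized test $(T',D')$ with $P_{FA}\le\alpha$ and $P_{MD}\le\beta$ satisfies*
$$\sup_{\mathcal H_1}\mathbb E T'\ge\psi(\alpha)-C,\qquad\sup_{\mathcal H_0}\mathbb E T'\ge\psi(\beta)-C.$$

### 5.3. Comparison

Let $\alpha=\beta=e^{-\ell}$. For two known constant signals at distance $\delta$, the SPRT needs $2\ell/\delta^2+O(1)$ samples on average, and a fixed-sample test needs $(8+o(1))\ell/\delta^2$. Test (8) keeps this asymptotic factor of four against all signals in (2). The two further terms of $\psi$ are the unavoidable cost of knowing only the constraint.

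The upper bounds also apply to signals independent of the noise. The lower bound uses signals that depend on it, so we do not claim that those two terms are necessary in the smaller model.

## 6. CONCLUSION AND FUTURE WORK

Between 2-alternating capacities, optimal fixed-sample tests can be monitored at every step with Wald's thresholds. Under compactness, the sequential problem with a deadline reduces exactly to one pair of simple hypotheses. For Gaussian distortion testing, the monitored test is minimax up to a bounded number of samples. We have not obtained exact minimaxity for Wald's untruncated loss, nor a closed form for the statistic $\pi$ in problem (2).

## 7. APPENDIX: PROOFS

### 7.1. Proof of Proposition 3.3

The set $\hat A=\{x:\Gamma_i(x)\cap A\ne\emptyset\}$ is analytic. Under $\mathcal H_i$, $Y\in A$ implies $X\in\hat A$ almost surely. Conversely, the Jankov–von Neumann theorem gives a universally measurable selection $y(x)\in\Gamma_i(x)$ with $y(x)\in A$ on $\hat A$. This proves (1). The map $A\mapsto\hat A$ is monotone and preserves unions, so $v_i$ is 2-alternating.

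Any supremum of measures is continuous along increasing sequences. If the sections are compact, $A\mapsto\hat A$ also preserves decreasing intersections of closed sets, so $v_i$ is a capacity. For closed $\Gamma_i$, Strassen's theorem [15, Theorem 11] says that any $P$ with $P(A)\le\mu(\hat A)$ for all open $A$ can be coupled with $\mu$ on $\Gamma_i$. Hence $\mathcal P_i$ is the core. ∎

### 7.2. Proof of Theorem 3.4

(i) The function $w_t$ is 2-alternating, because complementation exchanges unions and intersections. Let $B\in\mathcal B_n$. Then
$$w_t(B\cup A_n)+w_t(B\cap A_n)\le w_t(B)+r_n(t).$$
Each term on the left is at least $r_n(t)$, so each is at most $w_t(B)$. By induction, $U_n=A_m\cup\dots\cup A_n$ and $V_n=A_m\cap\dots\cap A_n$ satisfy $w_t(U_n),w_t(V_n)\le r_m(t)$.

Let $U$ and $V$ be their limits. We have $v_0(U_n)\uparrow v_0(U)$ and $v_1(U^c)\le v_1(U_n^c)$. Likewise $v_0(V)\le v_0(V_n)$ and $v_1(V_n^c)\uparrow v_1(V^c)$. This proves (3). Then (4) follows from $r_1(t)\le\min(1,t)$.

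(ii) Clearly $r_n(t)$ is nonincreasing and at least $r_\infty(t)$. Extend a least favorable pair on $E^n$ arbitrarily to laws $(Q_0^n,Q_1^n)$ on the compact space $\mathbb Y$. Let $(P_0,P_1)$ be a weak subsequential limit.

Cores on $E^k$ are closed, so $P_i\le v_i$ on each $\mathcal B_k$. For closed $J$, the closed sets $[J]_k$ decrease to $J$, whence $P_i(J)\le v_i(J)$. Inner regularity gives $P_i\le v_i$ on $\mathcal B_\infty$.

Let $g:\mathbb Y\to[0,1]$ be continuous and depend on finitely many coordinates. For large $n$, the Neyman–Pearson lemma gives
$$t\int g\,dQ_0^n+\int(1-g)\,dQ_1^n\ge r_n(t).$$
Pass to the limit, then approximate $\mathbf 1_A$ by such functions in $L^1(P_0+P_1)$. For every Borel $A$,
$$w_t(A)\ge tP_0(A)+P_1(A^c)\ge\lim_n r_n(t).$$
Hence $r_n(t)\downarrow r_\infty(t)$.

Now let $q_i=dQ_i/d\nu$ with $\nu=Q_0+Q_1$, and let $L=q_1/q_0$. For every Borel $A$,
$$w_t(A)-r_\infty(t)\ge tQ_0(A)+Q_1(A^c)-r_\infty(t)=\int_{A\triangle\{L>t\}}|q_1-tq_0|\,d\nu.$$
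Apply this to the two sets in (3), with $A_n=\{L_n>t\}$, and let $m\to\infty$. Outside $\{L=t\}$, both $\limsup A_n$ and $\liminf A_n$ agree $\nu$-almost everywhere with $\{L>t\}$. Taking all rational $t$ gives $L_n\to L$. ∎

### 7.3. Proof of Theorem 4.1

Let $A_n\subset A_n'$ be the optimal sets for $1/\alpha$ and $\beta$.

(i) We have $\{D=1\}\subset\bigcup_{n>M}A_n$ and $\{D=0\}\subset(\bigcap_{n>M}A_n')^c$. Apply (3).

(ii) For $n>M$ we have $\{T>n\}\subset A_n'\setminus A_n$, so
$$v_1(T>n)\le r_n(1/\alpha),\qquad v_0(T>n)\le r_n(\beta)/\beta.\tag{9}$$
Bound the first infimum using the set $\{T'\le n,D'=1\}$, and the second using $\{T'\le n,D'=0\}^c$.

(iii) Under (a), the least favorable pair on $\mathcal B_\infty$ is singular, so $r_\infty\equiv0$. Theorem 3.4(ii) and (9) give (c). Part (i) shows that (c) implies (b). Under (b), any $P_0\in\mathcal P_0$ and $P_1\in\mathcal P_1$ are at total variation distance 1, which is (a). ∎

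### 7.4. Proof of Theorem 4.2

The idea is to let an opponent overwrite all samples after the deadline. A set of paths can resist this only by being decided early.

*Step 1: we have $R_i(\phi)=\sum_na_{i,n}v_i(F_{i,n})$.*

The inequality "$\le$" is clear. Conversely, fix $\varepsilon>0$ and a finite set $I$ of indices. By inner regularity, choose compact sets $J_n\subset F_{i,n}$, $n\in I$, with $v_i(J_n)\ge v_i(F_{i,n})-\varepsilon$. The $F_{i,n}$ decrease in $n$. Replacing $J_n$ by $\bigcup_{k\in I,\,k\ge n}J_k$, we may assume that the $J_n$ decrease too.

Applied to $\sum_{n\in I}\mathbf 1_{J_n}$, (HS1) gives one $P\in\mathcal P_i$ with $P(J_n)=v_i(J_n)$ for all $n\in I$. Let $\varepsilon\to0$ and let $I$ exhaust the indices.

*Step 2: $\tilde v_i(A)=\sum_na_{i,n}v_i([A]_n)$ is a capacity.*

First, $v_i$ is 2-alternating on universally measurable sets $A,B$. Indeed, given $P,P'\in\mathcal P_i$, replace $A,B$ by Borel subsets of the same $(P+P')$-measure. This yields $P(A\cup B)+P'(A\cap B)\le v_i(A)+v_i(B)$.

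The map $A\mapsto[A]_n$ is monotone and preserves arbitrary unions. Hence $\tilde v_i$ is 2-alternating and continuous along increasing sequences. If closed sets $J_k$ decrease to $J$, compactness shows that the $[J_k]_n$ are closed and decrease to $[J]_n$. Dominated convergence gives $\tilde v_i(J_k)\downarrow\tilde v_i(J)$.

*Step 3: every probability measure $\tilde P\le\tilde v_i$ equals $\sum_na_{i,n}\tilde P_n$, where each $\tilde P_n$ agrees on $\mathcal B_n$ with a member of $\mathcal P_i$.*

Let $\mathcal K$ be the set of such mixtures. For each $n$, the admissible $\tilde P_n$ form a convex, weakly compact set. So $\mathcal K$ is convex and weakly compact.

For continuous $g\ge0$, let $g_n(y)$ be the maximum of $g$ on $[\{y\}]_n$. Then $g_n$ is continuous and $\{g_n>u\}=[\{g>u\}]_n$. Choose $P_n\in\mathcal P_i$ by applying (HS1) to $g_n$. Obtain $\tilde P_n$ from $P_n$ by replacing the coordinates after $n$ with a measurably chosen maximizer of $g$. The resulting member of $\mathcal K$ gives $g$ the integral
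$$\sum_na_{i,n}\int g_n\,dP_n=\int_0^\infty\tilde v_i(g>u)\,du\ \ge\ \int g\,d\tilde P.$$
Thus no continuous function separates $\tilde P$ from $\mathcal K$. By the Hahn–Banach theorem, $\tilde P\in\mathcal K$.

*Step 4: conclusion.*

Apply (HS2) to $(\tilde v_0,\tilde v_1)$, obtaining $\tilde P_0,\tilde P_1$ and $\pi$. By Step 3, $\tilde P_i=\sum_na_{i,n}\tilde P_{i,n}$, where $\tilde P_{i,n}$ agrees on $\mathcal B_n$ with some $P_{i,n}\in\mathcal P_i$. Step 1 gives $\rho_i\le R_i$.

For any test $\phi$, put $B=\{D=1\}$. Then $B\subset F_{0,n}$ and $B^c\subset F_{1,n}$ for every index $n$. Each $F_{i,n}$ depends only on the first $n$ coordinates, so it has the same probability under $\tilde P_{i,n}$ and $P_{i,n}$. Therefore $\tilde P_0(B)\le\rho_0(\phi)$ and $\tilde P_1(B^c)\le\rho_1(\phi)$. With $A=\{\pi>t\}$, the Neyman–Pearson lemma gives
$$\begin{aligned}t\tilde v_0(A)+\tilde v_1(A^c)&=t\tilde P_0(A)+\tilde P_1(A^c)\le t\tilde P_0(B)+\tilde P_1(B^c)\\&\le t\rho_0(\phi)+\rho_1(\phi)\le tR_0(\phi)+R_1(\phi).\end{aligned}\tag{10}$$

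The test $\phi_t$ decides 0 at the first $n$ with $Y\notin[A]_n$, and decides 1 at the first $n$ with $Y\notin[A^c]_n$. At most one of these ever occurs, since they imply $Y\notin A$ and $Y\in A$, respectively. For this test, $F_{0,n}=[A]_n$ and $F_{1,n}=[A^c]_n$ when $n<\infty$, and $F_{0,\infty}\subset A$.

Hence $R_0(\phi_t)\le\tilde v_0(A)$ and $R_1(\phi_t)\le\tilde v_1(A^c)$. Equality therefore holds throughout (10) for $\phi_t$. Together with $\rho_i\le R_i$, this proves both statements. ∎

### 7.5. Proof of Proposition 5.1

Take $\xi_0=0$, and put $s=\delta\sqrt n$ and $\chi_n=\sqrt n\,|\langle X\rangle_n|$. By the triangle inequality,
$$Z_n\le\chi_n\ \text{ under }\mathcal H_0,\qquad Z_n\ge s-\chi_n\ \text{ under }\mathcal H_1.\tag{11}$$
Hence $w_t(\{Z_n>z\})\le tG(z)+G(s-z)$.

Conversely, let $A\in\mathcal B_n$. The residuals $e=(X_k-\langle X\rangle_n)_{k\le n}$, the variable $\chi_n$ and the direction of $\langle X\rangle_n$ are independent, and the direction is uniform. Fix $e$ and a unit vector $u$. For $z\in\mathbb R$, put
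$$y(z)=\big(e_k+(\tau_0+z/\sqrt n)u\big)_{k\le n},\qquad z^*=\sup\{z:y(z)\notin A\}\in[-\infty,\infty].$$

If the noise direction is $u$, the constant null signal $\tau_0u$ produces $y(\chi_n)$. This lies in $A$ when $\chi_n>z^*$.

If the noise direction is $-u$, the constant alternative signals $cu$, $c\ge\tau_1$, produce every $y(z)$ with $z\ge s-\chi_n$. One of these lies outside $A$ when $\chi_n>s-z^*$.

By (1), the contribution of $(e,u)$ to $w_t(A)$ is at least $tG(z^*)+G(s-z^*)$, hence at least the minimum in (7). Integration over $(e,u)$ proves optimality.

Let $z,z'$ be minimizers for $t>t'$. Adding the two optimality inequalities gives $G(z)\le G(z')$. If $z<z'$, this forces $z<z'\le0$. But then $G(s-z)<G(s-z')$, contradicting the optimality of $z'$.

Finally, let $t>e^{s^2/2}$ and $0<z<s$. A ball of radius $s-z$ centered at distance $s$ from the origin lies in $\{|x|\ge z\}$. Its Gaussian measure is at least $e^{-s^2/2}$ times that of the centered ball, by symmetry and $\cosh\ge1$. So $tG(z)>1-G(s-z)$. This inequality is immediate for the other $z<\infty$. Hence $+\infty$, where the objective equals 1, is the only minimizer. The substitution $(z,t)\mapsto(s-z,1/t)$ gives the last claim. ∎

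### 7.6. Proof of Theorem 5.2

The error bounds follow from Theorem 4.1 and Proposition 5.1. Take $\xi_0=0$. The constant $C$ may change from line to line.

*(i) Upper bound.* Put $s=\delta\sqrt n$. Under $\mathcal H_1$, set $\gamma=\alpha$ and $x_n=s-z_n(1/\alpha)$. Under $\mathcal H_0$, set $\gamma=\beta$ and $x_n=z_n(\beta)$. In both cases $x_n$ minimizes $G(x)+G(s-x)/\gamma$. By (11), $\mathbb P(T>n)\le G(x_n)$ for $n\ge N_0$. Thus
$$\mathbb E T\le N_0+\int_0^\infty\#\{n\ge N_0:x_n\le x\}\,f(x)\,dx.\tag{12}$$

Let $q=\sqrt{2\log(1/\gamma)}$, and assume $q^2\ge2d$. Fix $x>0$ and suppose that $x_n\le x$. Put $u=s-x-1/q$. Comparing the objective at $x_n$ and at $x+1/q$ gives
$$G(u)\ge\gamma\,[G(x)-G(x+1/q)]\ge\frac{\gamma}{Cq}\,x^{d-1}e^{-(x+1)^2/2}.$$
If $u\ge q$, then $G(u)\le Cu^{d-2}e^{-u^2/2}$ and $\log(u/q)\le(u^2-q^2)/(2q^2)$. Taking logarithms yields
$$(u^2-q^2)(1-d/q^2)\le2(d-1)\log q+Ch(x),\qquad h(x)=1+x^2+|\log x|.$$
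Consequently, whether or not $u\ge q$, we have $u\le b$, where
$$b=\big(q^2+2(d-1)\log q+Ch(x)\big)^{1/2}\le q+Ch(x).$$
It follows that
$$\delta^2n\le(b+x+1/q)^2\le q^2+2qx+2(d-1)\log q+C(1+x)h(x).$$
This bounds the count in (12). Since $(1+x)h(x)$ is integrable against $f$, we get $\mathbb E T\le\psi(\gamma)+C$.

*(ii) Lower bound.* Put $q=\sqrt{2\log(1/\alpha)}$, $m=\lfloor(q-1)^2/\delta^2\rfloor$ and $s=\delta\sqrt m$. For small $\alpha$ we have $q-2\le s\le q-1$.

Let $U$ be the direction of $\langle X\rangle_m$. Consider the admissible signals $\Xi_n\equiv\tau_0U$ under $\mathcal H_0$ and $\Xi_n\equiv-\tau_1U$ under $\mathcal H_1$. Let $\nu_0,\nu_1$ be the corresponding sub-probability laws of $Y$ on the event $\{\chi_m<s\}$.

On this event, $Z_m=\chi_m$ under $\mathcal H_0$ and $Z_m=s-\chi_m$ under $\mathcal H_1$. The residuals and the direction $V$ of $\langle Y\rangle_m$ are independent of $Z_m$, and have the same law in both cases. Given $\mathcal B_m$, the later samples are iid $\mathcal N(\tau_iV,I_d)$.

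Let $Q$ be $\nu_1$ conditioned on $\chi_m\le s/2$. Put $p=\mathbb P(\chi\le s/2)$, so that $1-p\le Ce^{-s^2/16}$. On $\mathcal B_m$, $Q$-almost surely,
$$\log\frac{dQ}{d\nu_0}=\log\frac{f(\chi_m)}{p\,f(s-\chi_m)}=\frac{s^2}2-s\chi_m+(d-1)\log\frac{\chi_m}{s-\chi_m}-\log p.\tag{13}$$
This is at most $s^2/2-\log p$. Its $Q$-mean $I$ satisfies
$$I\le s^2/2-\kappa_ds-(d-1)\log s+C.$$

Include any randomization of the test in the initial information. We may assume $\mathbb E_QT'<\infty$. Then $Q(D'=0)\le\beta/p$ and $\nu_0(D'=1)\le\alpha$. The bound on (13) and $\beta\le2/q^2$ give
$$Q(T'\le m)\le(\beta+\alpha e^{s^2/2})/p\le C/q^2.\tag{14}$$

Let $\sigma=\max(T',m)$. After time $m$, the log-likelihood increments are iid under $Q$ with mean $\delta^2/2$. Wald's identity and the log-sum inequality for the two decisions give
$$I+\frac{\delta^2}2\,\mathbb E_Q(\sigma-m)\ge\Big(1-\frac\beta p\Big)\log\frac1\alpha-\log2\ge\frac{q^2}2-C.$$
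Since $s^2=\delta^2m$ and $s\ge q-2$, this yields $\mathbb E_Q\sigma\ge\psi(\alpha)-C$. By (14),
$$\mathbb E_QT'\ge\mathbb E_Q\sigma-mQ(T'\le m)\ge\psi(\alpha)-C.$$
The unconditioned expectation is at least $p\,\mathbb E_QT'$, and $(1-p)\psi(\alpha)$ is bounded. This proves the bound under $\mathcal H_1$.

For $\mathcal H_0$, exchange $\alpha$ with $\beta$, $\nu_0$ with $\nu_1$, and the two decisions. Formula (13) and the rest of the argument are unchanged. ∎
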